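# Learning Linear Thresholds Without Seeing the Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg showed that when each example reveals only one input coordinate and a label, linear threshold functions cannot be learned under an unknown input distribution. Under a known distribution, the sample complexity can grow arbitrarily fast. We show that both obstacles disappear if the learner chooses the direction of the coordinate, even when just one bit of its value is reported. In this model the learner proposes a linear classifier, and is told only its prediction and the label of a fresh example.

We give a polynomial-time algorithm that makes at most $\eta T+\mathrm{poly}(d,\log(T/\gamma))\,T^{2/3}$ mistakes on $T$ adversarially chosen inputs in $\mathbf R^d$, with margin $\gamma$ and Massart noise of rate $\eta$. We prove that the exponent $2/3$ is optimal. It follows from the algorithm that linear thresholds are properly PAC-learnable from this feedback, in polynomial time, under every unknown distribution on inputs of polynomial bit length. When the distribution is known, we learn in time polynomial in $d$ and $\epsilon^{-1}$ with no assumption on margins, moments or precision.

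## 1 Introduction

Algorithms for learning a linear threshold function ordinarily work with the input vectors. The perceptron adds misclassified inputs to its hypothesis, and linear programming uses them as constraints. In this paper we show that an efficient learner need never see an input. It is enough to try out linear classifiers and observe whether each trial gave a true positive, false positive, true negative or false negative.

The rest of this section describes the model, the results and earlier work. Section 2 proves two identities that extract information from a single comparison. Section 3 gives the main algorithm, and section 4 gives the lower bound on mistakes. Section 5 treats known input distributions, and section 6 lists open problems.

### 1.1 Background and Motivation

In Restricted Focus of Attention (RFA) learning [2], the learner selects a small part of each example to observe. Goldberg [19] studied linear thresholds when that part is one coordinate, the 1-RFA setting. He found three obstacles.

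1. For an unknown input distribution, learning is impossible, already in the plane. It is also impossible over the boolean domain [4].
2. For a known distribution, the sample complexity can exceed any prescribed function of $\epsilon^{-1}$, already in $\mathbf R^3$ with bounded support.
3. For the well-behaved distributions that he identified, his algorithm takes time exponential in the dimension.

The class of linear threshold functions is unchanged by an affine change of coordinates, whereas the 1-RFA restriction singles out $d$ axes. This suggests asking whether the obstacles come from seeing one number per example, or from having its direction fixed.

We therefore let the learner aim its sensor along any direction. The sensor reports only whether its reading exceeds a chosen threshold, so an input vector cannot be packed into the digits of one real number. With this change of model, all three obstacles can be removed.

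### 1.2 Formalization of the Learning Problem

Put $n=d+1$, and write $\bar x=(1,x)\in\mathbf R^n$ for $x\in\mathbf R^d$. Labels are $\pm1$, and $\mathrm{sign}(0)=1$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the Frobenius norm.

The target is $F(x)=\mathrm{sign}(w^*\cdot\bar x)$, where $|w^*|=1$. For $0<\gamma\le1$, the inputs have *margin* $\gamma$ if they satisfy $|x|\le1$ and $|w^*\cdot\bar x|\ge\gamma$. Fix a noise bound $\eta<1/2$. Each round proceeds as follows.

1. An input $x$ and a noise rate $\eta'\le\eta$ are chosen, and concealed.
2. The learner chooses an affine function $q$, which we call its *probe*.
3. The label $y$ is $F(x)$, reversed independently with probability $\eta'$.
4. The learner is told $y$ and the prediction $\hat y=\mathrm{sign}\,q(x)$. It makes a *mistake* if $\hat y\ne y$.

In the *online* setting, an adversary chooses $x$ and $\eta'$. It knows everything about earlier rounds, but not the learner's random choices in the current round.

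In the *PAC* setting, inputs are drawn independently from a distribution $D$, and $\eta'$ is a function of $x$. This is *Massart noise*, and the case $\eta'\equiv\eta$ is uniform misclassification noise. The *error* of a hypothesis $h$ is $\Pr(h(x)\ne y)$.

As in [19], real arithmetic has unit cost. We also allow elementary functions and uniform random reals. Our results are as follows.

- Online, with high probability, there are at most $\eta T+\mathrm{poly}(d,\log(T/\gamma))T^{2/3}$ mistakes (theorem 8). No such bound holds with a smaller exponent of $T$ (theorem 11).
- For unknown $D$, a linear threshold function of error at most $\eta+\epsilon$ can be found in time $\mathrm{poly}(d,\log\gamma^{-1},\epsilon^{-1})$ (corollary 9).
- For every known $D$ on $\mathbf R^d$, noise-free learning takes time $\mathrm{poly}(d,\epsilon^{-1})$, with one polynomial for all $D$ (theorem 14).

### 1.3 Related Work on Restricted Feedback and Noise

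For fixed coordinates and uniform boolean inputs, 1-RFA learning is the Chow parameters problem; see De et al. [10]. At the other extreme, one may allow an *arbitrary* bit to be computed from each example. That model is equivalent to statistical queries [2], in which linear thresholds are efficiently learnable [5, 14]. The bits used by those algorithms are nonlinear functions of the whole input, involving for example its length after rescaling. Our bit is a single linear comparison.

A learner told only whether $\hat y=y$ is learning by distances [3], a special case of correlational statistical queries. Feldman [15] proved that such queries do not suffice to learn linear thresholds efficiently under unknown distributions, even over the boolean domain. Corollary 9 shows that they become learnable when $\hat y$ and $y$ are reported separately.

Earlier positive results in that line of work assume special distributions [23], allow queries that are not linear thresholds [15], or use real-valued hypotheses and time polynomial in $1/\gamma$ [16]. The distinction between $1/\gamma$ and $\log(1/\gamma)$ matters, since margins over the boolean domain can be exponentially small. Daniely and Feldman [9] showed that non-adaptive queries require exponentially many examples, so our probes must be adaptive.

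With full access to the inputs, error $\eta+\epsilon$ under Massart noise was first achieved efficiently by Diakonikolas, Gouleakis and Tzamos [11], and with a linear hypothesis by Chen et al. [8]. Efficient statistical query algorithms cannot substantially improve on error $\eta$ [24]. An online algorithm that sees the inputs and depends polynomially on $1/\gamma$ appears in [12].

We borrow several ideas. Weighting an example by its mistake indicator minus $\eta$ comes from [8, 11]. Our rescaling is in the tradition of the ellipsoid method and [14], and perturbing the target along each axis is used in [9]. Cauchy projections are a standard tool for $\ell_1$ norms [22], and Ge et al. [18] recover moments of distributions on the sphere from thresholded comparisons. Combining several thresholds into one has precedents in circuit complexity [1, 21]. The area computed in lemma 3 appears in Passare [25].

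### 1.4 Technical Preliminaries

For unknown $D$, some dependence on $\log(1/\gamma)$ is unavoidable. For inputs of bounded precision, this quantity is polynomial.

**Fact 1** *Even for $d=1$ and no noise, $\Omega(\log\gamma^{-1})$ examples are needed to achieve error below $1/2$ with probability $3/4$, under an unknown distribution with margin $\gamma$.*

**Proof:** Take $J=\Omega(1/\gamma)$ disjoint closed intervals of length $4\gamma$ in $[-1,1]$. Choose one at random, let $D$ be uniform on its endpoints, and put the threshold at its midpoint with a random orientation.

The labels are fair coins, independent of both choices. Fix them and the learner's random choices. Until a probe separates the two endpoints, the observations do not depend on the orientation. Fewer than $2^m$ probes can occur in the first $m$ rounds, and each separates at most one of the $J$ pairs. So the success probability is at most $1/2+2^m/J$. □

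**Fact 2** *Take the inputs with integer coordinates of absolute value at most $2^b$, and scale them into the unit ball by the factor $1/(2^b\sqrt d)$. Every linear threshold function on them has a representation with $\log\gamma^{-1}=O(n(b+\log n))$.*

**Proof:** Before scaling, the finite system $F(x)\,w\cdot\bar x\ge1$ is feasible. By Cramer's rule, a basic solution has entries of absolute value at most $n!\,2^{bn}$. Now scale and normalize. □

## 2 Information Conveyed by a Single Comparison

Our first identity lets one probe estimate the product of the outputs of three linear classifiers. Its cost is only polylogarithmic in the ratio between their unthresholded values.

**Lemma 3** *Let $t_1,t_2,t_3$ be non-zero reals, and put $\rho=\max|t_i|/\min|t_i|$. Independently choose uniform signs $r_1,r_2,r_3$ and uniform $\alpha,\beta\in[-L,L]$. Define*
$$Z=-\frac{16L^2}{\pi^2}\,r_1r_2r_3\ \mathrm{sign}\big(r_1t_1+r_2e^\alpha t_2+r_3e^\beta t_3\big).$$
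*Then $\mathbf E Z=(1-b)\,\mathrm{sign}(t_1t_2t_3)$, where $0\le b\le\min\{1,2\rho e^{-L}\}$.*

**Proof:** Replacing $r_i$ by $r_i\,\mathrm{sign}(t_i)$, we may assume that all $t_i$ are positive. Fix $\alpha,\beta$, and consider the weights $t_1,e^\alpha t_2,e^\beta t_3$.

If one weight exceeds the sum of the others, the sign in the definition of $Z$ equals a single $r_i$. Its correlation with $r_1r_2r_3$ is then zero. If the weights are the sides of a non-degenerate triangle, the sign is the majority function
$$\tfrac12(r_1+r_2+r_3-r_1r_2r_3),$$
and the correlation is $-1/2$. The remaining cases have probability zero.

Let $\mathcal A$ be the set of $(a,a')$ for which $1,e^a,e^{a'}$ are the sides of a triangle. We have shown that
$$\mathbf EZ=\frac{2}{\pi^2}\,\mathrm{area}(\mathcal A\cap Q),$$
where $Q$ is the square of side $2L$ centered at $(\ln(t_2/t_1),\ln(t_3/t_1))$.

The section of $\mathcal A$ at $a\neq0$ has length
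$$\ln\frac{1+e^a}{|1-e^a|}=2\sum_{j\ \mathrm{odd}}\frac{e^{-j|a|}}{j}.$$
Hence $\mathcal A$ has area $4\sum_{j\ \mathrm{odd}}j^{-2}=\pi^2/2$, which gives $0\le b\le1$. For $J\ge0$, the same series shows that at most a fraction $e^{-J}$ of the area has $|a|>J$. By symmetry this also holds for $a'$.

If $J=L-\ln\rho\ge0$, then $Q$ contains $[-J,J]^2$, so $b\le2e^{-J}$. Otherwise the bound $b\le1$ suffices. □

The second identity estimates a normalized vector without measuring its length. Put $\psi(t)=\pi t/(1+t^2)$, so that $|\psi|\le\pi/2$. We apply $\psi$ to vectors componentwise.

**Lemma 4** *If $\xi\ne0$ and $\omega$ has independent standard Cauchy components, then*
$$\mathbf E\big[\psi(\omega)\,\mathrm{sign}(\omega\cdot\xi)\big]=\xi/|\xi|_1 .$$

**Proof:** The variable $\omega\cdot\xi$ is Cauchy with scale $|\xi|_1$. Therefore
$$\mathbf E\,\mathrm{sign}(\omega\cdot\xi+t\xi_i)=\frac2\pi\arctan\frac{t\xi_i}{|\xi|_1}.$$
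The left side is the expectation of $\mathrm{sign}(\omega\cdot\xi)$ when the density $f(s)=1/(\pi(1+s^2))$ of $\omega_i$ is replaced by $f(s-t)$. Differentiate at $t=0$, which is permitted by dominated convergence, and use $-f'/f=2\psi/\pi$. □

## 3 An Algorithm for Unknown Input Distributions

The algorithm maintains a hypothesis $m\in\mathbf R^n$ and an invertible matrix $B$ that describes its uncertainty. Usually it predicts with $m$, slightly perturbed. Occasionally it uses the probes of section 2 to update both $m$ and $B$. We will show that mistakes in excess of rate $\eta$ drive down a potential that is bounded below.

### 3.1 The Algorithm

The learner is given $\gamma$, $\eta$, the number of rounds $T\ge2$, and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, put
$$\Lambda=n\ln\frac{8n}{\gamma^2},\qquad K=3n\sqrt\Lambda,\qquad \zeta=\frac{\gamma}{8K^2T},\qquad L=C_0(\Lambda+\ln T),$$
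$$R_0=48n^{5/2}\Lambda,\qquad R=R_0L^2,\qquad \kappa=\Big(\frac{11R^2\ln(T^2/\delta)}{T}\Big)^{1/3},\qquad \lambda=\frac{\Lambda}{16\kappa^2T}.$$
We will bound the number of mistakes by $\eta T+16\kappa T$, so we may assume $\kappa\le1$. Since $\kappa^3T\ge R^2$, we have
$$1/T\le\kappa,\qquad \lambda R\le1/16,\qquad \lambda R^2/(2\Lambda)\le\kappa. \tag{1}$$

A state $(m,B)$ defines the following affine functions of the unseen input:
$$p=m\cdot\bar x,\qquad z=B^{\top}\bar x,\qquad \xi=(\xi_0,\ldots,\xi_n)=(Kp,z_1,\ldots,z_n).$$
For a matrix $A$ with rows and columns indexed by $0,\ldots,n$, define a matrix $M(A)$ and a vector $v(A)$ by
$$M(A)_{ij}=A_{ij},\qquad v(A)_i=KA_{i0}+A_{0i}/K\qquad(1\le i,j\le n).$$

Start with $m=0$, $B=I$, and a counter $N=0$. In each round, do the following.

1. Draw $\theta$ uniformly from $[-\zeta,\zeta]$. Put $g_0=p+\theta$, and $g_j=z_j+\theta$ for $1\le j\le n$.

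2. With probability $1-\kappa$, use the probe $g_0$ and leave $(m,B)$ unchanged. Otherwise *explore*:

   (a) Draw $\omega\in\mathbf R^{n+1}$ as in lemma 4, a uniform $j\in\{0,\ldots,n\}$, and a fair coin. Put $\ell_1=\omega\cdot\xi$ and $\ell_2=g_j$. Put $\ell_3=1$ for heads, and $\ell_3=g_0$ for tails.

   (b) Use the probe $r_1\ell_1+r_2e^\alpha\ell_2+r_3e^\beta\ell_3$ of lemma 3, and compute $Z$ from $\hat y$.

   (c) Put $c=1-2\eta$ for heads, and $c=-y$ for tails. Let $C$ be the matrix whose column $j$ is $(n+1)c\,\psi(\omega)$ and whose other columns are zero. Put $\hat G=ZC$.

   (d) Replace $(m,B)$ by $(m',B')$, where
   $$B'=B\big(I+\lambda M(\hat G)\big)^{-1},\qquad m'=m-\lambda B'v(\hat G).$$

3. Add $Y=\mathbf 1[\hat y\ne y]-\eta$ to $N$. If now $N<0$, reset $m$, $B$ and $N$ to their initial values.

The entries of $\hat G$ have absolute value at most $8(n+1)L^2/\pi\le4nL^2$. Thus $\|M(\hat G)\|\le R$, and the inverse exists by (1). The update has rank at most one, so a round takes $O(d^2)$ operations.

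### 3.2 Justification of the Algorithm

Let $W$ consist of the $2n$ vectors $w^*\pm(\gamma/2)\mathbf e_i$. All of them classify every permitted input as $F$ does. Define
$$u_w=B^{-1}(w-m),\qquad S=\operatorname*{avg}_{w\in W}|u_w|^2,\qquad \Phi=S+2\ln|\det B|.$$
Call a state *good* if $\Phi\le\Lambda$. The initial state has $\Phi=1+\gamma^2/4\le\Lambda/2$.

**Lemma 5** *Every state has $\Phi\ge-\Lambda$. In a good state:*

1. *$S\le4\Lambda$, and $|u_w|_1\le K$ for every $w\in W$;*
2. *$\gamma/K\le|\xi|_1\le e^{O(\Lambda)}$ for every input with $|x|\le1$.*

**Proof:** Expanding the squares and applying the arithmetic-geometric mean inequality gives
$$S\ \ge\ \frac{\gamma^2}{4n}\|B^{-1}\|^2\ \ge\ \frac{\gamma^2}{4}|\det B|^{-2/n}. \tag{2}$$
Hence
$$\Phi\ge S-n\ln\frac{4S}{\gamma^2}=S-n\ln\frac S{2n}-\Lambda\ge\frac S2-\Lambda.$$
This proves the first assertion, and shows that $S\le4\Lambda$ in a good state. Then $|u_w|_1^2\le n\cdot2nS\le K^2$.

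By (2), every singular value of $B$ is at least $\gamma/(4\sqrt{n\Lambda})\ge\gamma/K$. Since $|\bar x|\ge1$, we get $|\xi|_1\ge|z|\ge\gamma/K$.

Also $|\det B|\le e^{\Lambda/2}$, so every singular value is at most $e^{\Lambda/2}(K/\gamma)^{n}=e^{O(\Lambda)}$. Finally $m=w-Bu_w$ has length $e^{O(\Lambda)}$, and the upper bound on $|\xi|_1$ follows. □

To first order, the change in $\Phi$ is governed by the following linear function of a matrix $A$:
$$X(A)=\operatorname*{avg}_{w\in W}\big[v(A)\cdot u_w+u_w^\top M(A)u_w\big]-\operatorname{tr}M(A).$$

**Lemma 6** *In an exploring round that starts in a good state, $|X(C)|\le R_0$ and $|X(\hat G)|\le R$. The potential $\Phi'$ after step 2 satisfies*
$$\Phi'-\Phi\le2\lambda X(\hat G)+\lambda^2R^2/\Lambda .$$

**Proof:** Suppose that $A$ has at most one non-zero column, with entries bounded by $\Gamma$. Then
$$\|M(A)\|\le\sqrt n\,\Gamma,\qquad |v(A)|\le K\sqrt n\,\Gamma,\qquad |\operatorname{tr}M(A)|\le\Gamma.$$
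Using $S\le4\Lambda$, we obtain
$$|X(A)|\le|v(A)|\sqrt S+\|M(A)\|S+\Gamma\le12n^{3/2}\Lambda\Gamma.$$
Taking $\Gamma=4n$ for $C$, and $\Gamma=4nL^2$ for $\hat G$, gives the first two bounds.

Write $M,v$ for $M(\hat G),v(\hat G)$. The update replaces each $u_w$ by $u_w+\lambda(Mu_w+v)$. Since $\lambda\|M\|\le1/2$, the power series for the logarithm gives
$$\ln\det(I+\lambda M)\ge\lambda\operatorname{tr}M-\lambda^2\|M\|^2.$$
Consequently
$$\Phi'-\Phi\le2\lambda X(\hat G)+\lambda^2\big(2\|M\|^2S+2|v|^2+2\|M\|^2\big).$$
With $\Gamma=4nL^2$, the last bracket is at most $28n^3\Gamma^2\Lambda\le R^2/\Lambda$. □

The next lemma is the main step. It holds separately for each input, and charges every input its full excess mistake probability, however close it lies to the current hyperplane.

Put $s_j=\mathrm{sign}\,g_j(x)$ for $0\le j\le n$, and
$$\Delta=\mathbf 1[s_0\ne y]-\eta=\tfrac12\big((1-2\eta)-ys_0\big).$$

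**Lemma 7** *Fix a good state, a permitted input $x$, and a noise rate $\eta'\le\eta$. In an exploring round,*
$$\mathbf E\,X(\hat G)\le-\mathbf E\,\Delta+1/T.$$

**Proof:** First replace $Z$ by its ideal value $\mathrm{sign}(\ell_1\ell_2\ell_3)$, and fix $\theta$ and $y$. Averaging over $\omega$ gives the factor $\xi/|\xi|_1$, by lemma 4. Averaging over $j$ gives the row vector $s^\top$, and averaging over the coin gives $\Delta$. So the ideal estimate has conditional mean
$$G=\Delta\,\xi s^\top/|\xi|_1.$$
Since $w\cdot\bar x=p+u_w\cdot z$, multiplying out gives
$$X(G)=\operatorname*{avg}_{w\in W}\frac{\Delta\,(w\cdot\bar x)\big(Ks_0+\sum_{j\ge1}(u_w)_js_j\big)}{|\xi|_1}\ -\ \Delta\,\frac{\xi\cdot s}{|\xi|_1}. \tag{3}$$

Consider the first term, with $\theta$ fixed. The factor $w\cdot\bar x$ has sign $F(x)$. The next factor is zero or has sign $s_0$, because $|u_w|_1\le K$. There are two cases.

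- If $s_0=F(x)$, their product is non-negative, and $\mathbf E_y\Delta=\eta'-\eta\le0$.
- If $s_0\ne F(x)$, their product is non-positive, and $\mathbf E_y\Delta=1-\eta'-\eta\ge0$.

Thus the first term of (3) has non-positive expectation.

For the second term, adding $\theta$ can change the sign of $p$ or $z_j$ only if that number has absolute value at most $\zeta$. Hence
$$0\le1-\frac{\xi\cdot s}{|\xi|_1}\le\frac{2\zeta(K+n)}{\gamma/K}\le\frac1{2T}.$$
It follows that $\mathbf EX(G)\le-\mathbf E\Delta+1/(2T)$.

It remains to bound the effect of using $Z$. The values $\ell_i(x)$ are non-zero almost surely. Put $\tau=1/(10R_0T)$. Each of the following four events has probability at most $\tau$:
$$|\ell_1|<\tau|\xi|_1,\qquad |\ell_1|>|\xi|_1/\tau,\qquad |\ell_2|<\tau\zeta,\qquad |\ell_3|<\tau\zeta.$$
For the first two this follows from the Cauchy distribution of $\ell_1$, and for the last two from the uniform distribution of $\theta$.

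Outside these events, lemma 5 bounds the ratio $\rho$ in lemma 3 by $e^{O(\Lambda)}/(\tau^2\zeta)=e^{O(\Lambda)}T^3$. This bound does not involve $C_0$. So for large enough $C_0$, the bias $b$ is at most $\tau$ there. As $b\le1$ always, we have $\mathbf Eb\le5\tau$.

Finally, $X(\hat G)=Z\,X(C)$, where $X(C)$ does not depend on $r_1,r_2,r_3,\alpha,\beta$. Using $Z$ therefore changes the expectation by at most $5\tau R_0=1/(2T)$. □

**Theorem 8** *Against any adversary whose inputs have margin $\gamma$, with probability at least $1-\delta$ the algorithm makes at most*
$$\eta T+O\Big(d^{11/3}\log^{7/3}\!\Big(\frac{dT}{\gamma\delta}\Big)\,T^{2/3}\Big)$$
*mistakes, counting the exploring rounds.*

**Proof:** Let $I_t$ indicate that round $t$ explores. If that round starts in a good state, put
$$\Xi_t=I_t\Big(X(\hat G_t)+\frac{\lambda R^2}{2\Lambda}\Big)+\kappa Y_t.$$
Otherwise put $\Xi_t=0$. For a round starting in a good state, lemma 6 gives
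$$\Phi'-\Phi+2\lambda\kappa Y_t\le2\lambda\Xi_t. \tag{4}$$

Condition on the past and on the adversary's current choices. We have $Y_t=\Delta$ unless the round explores, so $\mathbf EY_t\le\mathbf E\Delta+\kappa$. Lemma 7 and (1) now give $\mathbf E\,\Xi_t\le3\kappa^2$. Also $|\Xi_t|\le2R$ in an exploring round, and $|\Xi_t|\le\kappa$ otherwise. Hence $\mathbf E\,\Xi_t^2\le5\kappa R^2$.

Freedman's inequality [17] states that a sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $a$ with probability at most $\exp(-a^2/(2V+2ab/3))$. Apply it to the centered variables $\Xi_t$ over any interval of rounds, with
$$a=\kappa^2T,\qquad b=4R,\qquad V=5\kappa R^2T.$$
The resulting probability is at most $\exp(-\kappa^3T/(11R^2))=\delta/T^2$. So, with probability at least $1-\delta$, every interval satisfies
$$\sum_t\Xi_t\le4\kappa^2T. \tag{5}$$

Assume (5), and divide the run into epochs at the resets. We show by induction that every round starts in a good state. Suppose this holds so far in the current epoch. Summing (4) over the epoch shows that, just before the test in step 3,
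$$\Phi'+2\lambda\kappa N\le\Lambda/2+8\lambda\kappa^2T=\Lambda. \tag{6}$$
If $N\ge0$, the new state is good. If $N<0$, the algorithm resets to a good state. This completes the induction.

Since $\Phi'\ge-\Lambda$, (6) also gives $N\le\Lambda/(\lambda\kappa)=16\kappa T$. Every completed epoch contributes a negative amount to $\sum_tY_t$. Thus there are at most $\eta T+16\kappa T$ mistakes. Substituting the value of $\kappa$ gives the stated bound. □

### 3.3 Conversion to a PAC Algorithm

**Corollary 9** *Let $D$ be an unknown distribution with margin $\gamma$, and let the labels have Massart noise of rate at most $\eta$. With probability $1-\delta$, a linear threshold function of error at most $\eta+\epsilon$ can be found in polynomial time from*
$$d^{11}\epsilon^{-3}\,\mathrm{polylog}\big(d/(\gamma\epsilon\delta)\big)$$
*examples. For $b$-bit inputs, and in particular the boolean domain, no margin assumption is needed, and the time is $\mathrm{poly}(d,b,\epsilon^{-1},\log\delta^{-1})$.*

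**Proof:** Run the algorithm for a number $T$ of rounds of the stated order. Given the past and the probe, the probability of a mistake is the error of that probe. By theorem 8 and Azuma's inequality, the average error of the $T$ probes is at most $\eta+\epsilon/4$, with probability $1-\delta/2$.

By Markov's inequality, at least a fraction $\epsilon/4$ of the probes then have error at most $\eta+\epsilon/2$. Choose $O(\epsilon^{-1}\log(2/\delta))$ probes from the run at random. Estimate the error of each to within $\epsilon/4$ by using it on fresh examples, and output the best. The last assertion follows from fact 2. □

**Comment:** If $\eta$ is unknown, we can try a grid of values and test the resulting hypotheses in the same way. Under uniform noise, error $\eta+\epsilon$ means disagreement $\epsilon/(1-2\eta)$ with the target, so the target itself is approximated arbitrarily well.

## 4 Input Distributions which Force $T^{2/3}$ Mistakes

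We next show that the exponent in theorem 8 is optimal, even for independent inputs and uniform noise. The construction makes every informative probe costly, as in lower bounds for partial monitoring [7].

We need targets that are almost uncorrelated with any fixed function. Such families go back to Goldmann, Håstad and Razborov [20], and underlie [15]. Here is a short construction in the form we need.

Let $T$ be large, and put $\tau=1/T$ and $k=\lceil32\ln T\rceil$. For $w\in\mathbf R^k$, let $D_w$ be uniform on
$$\big\{x\in\{\pm1\}^k:\ \tau\le|w\cdot x|/\sqrt k\le2\tau\big\}.$$

**Lemma 10** *There is a distribution of vectors $w$, invariant under $w\mapsto-w$, for which $|w|\le2\sqrt k$, the distribution $D_w$ is defined, and every $h:\{\pm1\}^k\to[-1,1]$ satisfies*
$$\mathbf E_w\big|\mathbf E_{x\sim D_w}[h(x)\,\mathrm{sign}(w\cdot x)]\big|=O(\tau).$$

**Proof:** First take $w$ standard Gaussian and $x$ uniform, independently. Let $U_w(x)$ equal $\mathrm{sign}(w\cdot x)$ on the set above, and zero elsewhere.

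If $|x\cdot x'|\le k/2$, the joint density of $w\cdot x/\sqrt k$ and $w\cdot x'/\sqrt k$ has second derivatives bounded by an absolute constant. The expectation $\mathbf E_w[U_w(x)U_w(x')]$ is the integral over $[\tau,2\tau]^2$ of a mixed second difference of that density, with steps $O(\tau)$. It is therefore $O(\tau^4)$.

The other pairs $(x,x')$ have probability at most $2e^{-k/8}\le2\tau^4$, by Hoeffding's inequality. Expanding the square gives
$$\mathbf E_w\big(\mathbf E_x[U_w(x)h(x)]\big)^2=O(\tau^4). \tag{7}$$

Now condition on the event that $U_w(x)\neq0$ and $|w|\le2\sqrt k$. This event has probability $\Omega(\tau)$. Indeed, the part of $w$ orthogonal to $x$ is independent of $w\cdot x$, and has squared length at most $3k$ with probability at least $2/3$.

Take the resulting distribution of $w$. Given $w$, the distribution of $x$ is $D_w$. By (7) and the Cauchy-Schwarz inequality, the quantity in the lemma is at most $O(\tau^2)/\Omega(\tau)$. □

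**Theorem 11** *There is a constant $c>0$ such that the following holds for all large $T$, with $d=O(\log T)$ and $\gamma=T^{-3}$. For every learner, there are a target and an input distribution with margin $\gamma$ on which, under uniform noise of rate $1/4$, the expected number of mistakes is at least $T/4+cT^{2/3}$.*

**Proof:** Draw $w$ as in lemma 10. Put $\alpha=T^{-1/3}$ and $\nu=\tau/(64k)$. Inputs are pairs $(x,z)\in\mathbf R^k\times\mathbf R$, and the target is $\mathrm{sign}(z+w\cdot x/(4k))$. There are three kinds of input.

1. With probability $(1-\alpha)/2$, a uniform *cube point* in $\{\pm1\}^{k+1}$.
2. With probability $(1-\alpha)/2$, one of the two *guards* $(0,\pm\tau\nu)$, chosen uniformly.
3. With probability $\alpha$, a *hard point* $(x'/(8\sqrt k),z)$. Here $x'\sim D_w$, and $z$ is independent and uniform on $[-\nu,\nu]$.

The target equals $\mathrm{sign}\,z$ on cube points and guards. On hard points it equals $\mathrm{sign}(w\cdot x')$, since $|w\cdot x|/(4k)\ge2\nu$ there. Hard points have length less than $1/4$. Scaling all inputs by $1/\sqrt{k+1}$ gives margin at least $T^{-3}$; we work with the unscaled inputs.

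Consider a probe $q=a\cdot x+bz+t$. Call it *safe* if it classifies both guards correctly. This implies $b>0$ and $|t|\le b\tau\nu$. An unsafe probe has error at least $1/4+1/16$.

Call the probe *central* if $(a,b)\ne0$ and $|t|\le|(a,b)|/4$. Safe probes are central. A non-central probe has constant sign on the ball of radius $1/4$.

Define a reference experiment, independent of $w$, by changing the feedback on hard points. The label is a fair coin. The prediction is an independent fair coin if the probe is central, and is the probe's constant sign on that ball otherwise. Let $\mathrm{tv}_w(q)$ be the total variation distance between true and reference feedback, conditional on a hard point. The hard points are symmetric about the origin, so their true labels are fair coins too. Thus $\mathrm{tv}_w(q)=0$ for non-central $q$.

*Claim 1: For one round, the Kullback-Leibler divergence $\mathrm{KL}(\text{reference}\,\|\,\text{true})$ is at most $256\alpha^2\,\mathrm{tv}_w(q)$.*

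We may assume that $q$ is central. On cube points, $a\cdot x+bz$ is symmetric, and its fourth moment is at most three times its squared variance. By the Paley-Zygmund inequality, each prediction has probability at least $1/8$ there. Including the noise, each of the four outcomes $(\hat y,y)$ has overall probability at least $1/128$.

Let $\Delta_o$ be the difference between the two probabilities of outcome $o$, conditional on a hard point. The divergence is at most the $\chi^2$ divergence, which is at most $128\alpha^2\sum_o\Delta_o^2\le256\alpha^2\,\mathrm{tv}_w(q)$.

*Claim 2: Every fixed safe probe has $\mathbf E_w\,\mathrm{tv}_w(q)=O(\tau)$.*

Replacing $t$ by zero changes the prediction on a hard point with probability at most $\tau$, because $z$ is uniform. After this replacement, the distribution of $(\hat y,y)$ is invariant under negating both components. Its distance from the uniform distribution is therefore $|\mathbf E[\hat yy]|/2$. Apply lemma 10, taking $h(x')$ to be the prediction averaged over $z$. This proves the claim.

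By averaging, we may assume that the learner is deterministic. Put $J=\lfloor c_1/\alpha^2\rfloor$ for a small constant $c_1>0$. Stop the experiment if the learner is about to use its $(J+1)$-st unsafe probe. Let $P_0$ and $P_w$ be the reference and true distributions of the stopped transcript.

Under $P_0$ the probes are independent of $w$. The chain rule and the two claims give
$$\mathbf E_w\,\mathrm{KL}(P_0\,\|\,P_w)\le256\alpha^2\big(J+O(\tau T)\big)\le1/50,$$
for small $c_1$ and large $T$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_w$ is at most $1/10$.

Let $A_w$ be the event that either the experiment is stopped, or its $T$ probes have average disagreement at least $1/2$ with the target on hard points. Replacing $w$ by $-w$ preserves the distribution of hard points and reverses their classification. So every transcript belongs to $A_w$ or $A_{-w}$. Hence $\mathbf E_wP_0(A_w)\ge1/2$, and $\mathbf E_wP_w(A_w)\ge2/5$.

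Every probe has error at least $1/4$. On $A_w$, the sum of the errors of all $T$ probes in the unstopped run exceeds $T/4$ by at least
$$\min\{(J+1)/16,\ \alpha T/4\}=\Omega(T^{2/3}).$$
The expected number of mistakes is the expectation of that sum, so some $w$ satisfies the theorem. □

## 5 Known Input Distributions

We now return to the assumption of [19] that $D$ is known. We use this only to draw unlabeled points from $D$. The distribution and target are otherwise unrestricted, and the labels are noise-free.

A *feature* is specified by a subspace $V\subseteq\mathbf R^n$ of dimension $k\ge1$ and a linear isomorphism $A:V\to\mathbf R^k$. It is the function
$$\phi(x)=\begin{cases}A\bar x/|A\bar x|_1&\text{if }\bar x\in V,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 12** *For any feature $\phi$, each component of $\mathbf E[F\phi]$ can be estimated to within $\tau$, with probability $1-\delta$, in time $\mathrm{poly}(n,\tau^{-1},\log\delta^{-1})$. Only the products $\hat yy$ are needed from labeled examples.*

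**Proof:** Let $P$ be orthogonal projection onto $V$. For $H\ge1$, put
$$\xi(x)=\big(AP\bar x,\ H(I-P)\bar x\big).$$
This vector is affine in $x$ and never zero. If $\bar x\in V$, the first $k$ components of $\xi/|\xi|_1$ equal $\phi(x)$. Otherwise they have absolute value at most
$$\frac{|AP\bar x|_1}{H\,|(I-P)\bar x|_1}.$$

Draw $O(\tau^{-1}\log(2/\delta))$ unlabeled points. Choose $H$ to make this ratio at most $\tau/4$ on all those with $\bar x\notin V$. With probability $1-\delta/2$, the points outside $V$ with a larger ratio have probability at most $\tau/4$.

The first $k$ components of $\mathbf E[F\xi/|\xi|_1]$ are then within $\tau/2$ of those of $\mathbf E[F\phi]$. Use random probes $\omega\cdot\xi$, and average $\psi(\omega)\hat yy$. Lemma 4 and Hoeffding's inequality complete the proof. □

To find useful features we use the approximate Forster transform of Diakonikolas, Tzamos and Kane [13, Theorem 1.5]. Given a finite set of non-zero vectors in $\mathbf R^k$, their randomized strongly polynomial algorithm finds, with high probability, one of the following:

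- an invertible $A$ such that, for every unit vector $a$, the average of $(a\cdot Ax)^2/|Ax|^2$ over the set is at least $1/(2k)$;
- a proper subspace $V$ containing more than a fraction $\dim(V)/k$ of the set.

Either outcome can be checked, so repetition reduces the failure probability. Repeated vectors may be replaced by distinct positive multiples.

**Lemma 13** *Given unlabeled examples from any distribution $D'$, in time $\mathrm{poly}(n,\log\delta^{-1})$ we can find a feature $\phi$ with the following property, with probability $1-\delta$. There is a unit vector $a$ such that*
$$F(x)\,a\cdot\phi(x)\ge0\ \text{ for all }x,\qquad \mathbf E_{D'}|a\cdot\phi|\ge\frac1{16n^3}.$$

**Proof:** Apply the algorithm of [13] to the vectors $\bar x$ of a sample, recursing into any subspace that it returns. This yields a subspace $V$ containing at least a fraction $1/n$ of the sample, and a transform $A$ for the points in $V$.

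A variable in $[0,1]$ with mean at least $1/(2n)$ is at least $1/(4n)$ with probability at least $1/(4n)$. So, for every unit vector $a$, the set
$$\big\{x:\ \bar x\in V,\ (a\cdot A\bar x)^2\ge|A\bar x|^2/(4n)\big\}$$
contains at least a fraction $1/(4n^2)$ of the sample.

These sets are defined by two quadratic inequalities. As $V,A,a$ vary, they form a class of V-C dimension $O(n^2)$. By uniform convergence (see [6]), a polynomial sample ensures that, for the $V$ and $A$ found, each such set has $D'$-probability at least $1/(8n^2)$. On it we have $|a\cdot\phi|\ge1/(2n)$. This proves the second inequality for every unit $a$.

If $\bar x\mapsto w^*\cdot\bar x$ is not identically zero on $V$, choose $a$ so that $a\cdot A\bar x$ is a positive multiple of it on $V$. Otherwise $F(x)=1$ whenever $\bar x\in V$, and we use the first coordinate of $\bar x$ in its place. In both cases the first inequality holds. □

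**Theorem 14** *For every known distribution $D$ on $\mathbf R^d$, linear threshold functions can be PAC-learned in time $\mathrm{poly}(d,\epsilon^{-1},\log\delta^{-1})$, where the polynomial does not depend on $D$. The learner needs to be told only whether each probe classified its example correctly. Its hypothesis can be evaluated in polynomial time, but need not be linear.*

**Proof:** We maintain a real-valued function $g$, initially zero, and eventually output $\mathrm{sign}\,g$. Define
$$\Psi(g)=\mathbf E\big[\sqrt{1+g^2}-Fg\big].$$
The integrand is positive, and is at least $1$ wherever $\mathrm{sign}\,g\ne F$. So $\Psi(g)$ bounds the error, and $\Psi(0)=1$.

At each step let $U=\{x:|g(x)|\le8/\epsilon\}$. Estimate $D(U)$ to within $\epsilon/16$ from unlabeled points. There are two cases.

*Case 1: the estimate is below $3\epsilon/16$.* Then $D(U)\le\epsilon/4$, and we replace $g$ by $g/2$. For all real $t$,
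$$\sqrt{1+t^2/4}-\tfrac12\sqrt{1+t^2}=\frac{3/2}{\sqrt{4+t^2}+\sqrt{1+t^2}}\le\min\Big\{\frac12,\frac3{4|t|}\Big\}.$$
Therefore
$$\Psi(g/2)\le\frac{\Psi(g)}2+\frac{D(U)}2+\frac{3\epsilon}{32}\le\frac{\Psi(g)}2+\frac\epsilon4. \tag{8}$$

*Case 2: the estimate is at least $3\epsilon/16$.* Then $D(U)\ge\epsilon/8$. Using rejection sampling, apply lemma 13 to $D$ conditioned on $U$, and let $\phi$ and $a$ be as in that lemma.

Put $r=F-g/\sqrt{1+g^2}$. Everywhere we have
$$Fr\ge1-\frac{|g|}{\sqrt{1+g^2}}\ge\frac1{2(1+g^2)},$$
and on $U$ this is at least $\epsilon^2/130$. Thus $r\,(a\cdot\phi)=Fr\,|a\cdot\phi|$ is never negative, and
$$\big|\mathbf E[r\phi]\big|\ \ge\ \frac\epsilon8\cdot\frac{\epsilon^2}{130}\cdot\frac1{16n^3}\ \ge\ \mu,\qquad\text{where }\mu=\frac{\epsilon^3}{2^{15}n^3}.$$

Estimate the vector $\mathbf E[r\phi]$ to within $\mu/4$. Lemma 12 handles the term involving $F$, and unlabeled points handle the other. The unit vector $a'$ in the direction of the estimate satisfies $a'\cdot\mathbf E[r\phi]\ge\mu/2$.

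Replace $g$ by $g+(\mu/2)\,a'\cdot\phi$. Since $|\phi|\le1$ and $\sqrt{1+t^2}$ has second derivative at most $1$, this decreases $\Psi$ by at least $\mu^2/4-\mu^2/8=\mu^2/8$.

In both cases $\Psi$ remains in $[0,1]$. So there are at most $8/\mu^2$ consecutive steps of the second kind. By (8), each step of the first kind at least halves $\max\{\Psi-\epsilon/2,0\}$. We stop after $\lceil\log_2(2/\epsilon)\rceil$ such steps, at which point $\Psi\le\epsilon$. Dividing the failure probability $\delta$ among the polynomially many steps completes the proof. □

**Comment:** Uniform noise of known rate $\eta$ multiplies the expectations in lemma 12 by $1-2\eta$. The theorem therefore extends to such noise, with polynomial dependence on $1/(1-2\eta)$. It applies in particular to the distributions of [19, section 2.3], for which the sample complexity with fixed coordinates grows arbitrarily fast.

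## 6 Conclusion and Open Problems

One adaptively chosen linear comparison per example is enough to learn linear thresholds efficiently, in any dimension and under any distribution on inputs of polynomial bit length. It achieves the same error $\eta+\epsilon$ under Massart noise as the algorithms of [8, 11], which see the entire input. The impossibility results for fragmented data therefore depend on the directions of observation being fixed.

Our polynomials in $d$ are large, and we have not determined the right dependence on $d$ or $\log(1/\gamma)$. The proof of theorem 11 uses noise, so the optimal exponent of $T$ for noise-free labels remains open. We also do not know whether theorem 14 extends to Massart noise.

Finally, the probes used here may involve all $d$ coordinates. It would be interesting to characterize the restricted families of directions that still allow distribution-free learning in polynomial time.
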